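# Optimal Evidential Learning from Expert Advice with Unknown Abstention Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Evidential Weighted Majority algorithm of Campagner et al. abstains without being told what an abstention costs, but its regret bound is linear in the time horizon. We determine which horizon-independent guarantees a learner of this kind can offer. We allow $K$ labels, set-valued predictions, and unknown costs that depend on the true label. We give an efficient algorithm whose regret is bounded simultaneously for all cost vectors of sum less than one, and we show that this range cannot be enlarged. We then prove that the algorithm, with a suitable schedule of learning rates, matches any other learner at all costs at once, up to a relabeling, an additive constant, and a factor $1+\varepsilon$ for many experts. Near the boundary of the range, not knowing the costs multiplies the optimal regret by asymptotically exactly $(1+\sqrt K)^2/(2\sqrt K)$.

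## 1 Introduction

In learning from expert advice (LEA), a learner predicts a sequence of $T$ labels with the help of $N$ experts. It is judged by its regret with respect to the best of them. A *cautious* learner may also abstain [4] or, more generally, return a set of labels [7].

Campagner et al. [3] derived cautious learners from belief function theory. Their main result (Theorem 3.4) concerns Evidential Weighted Majority (EWM). For a learning rate $\eta\in(0.2,\ln 2]$, it states the regret bound
$$\frac T2\Big(\frac{1-e^{-\eta}}{2\eta}+\eta\Big),$$
which lies between $0.32T$ and $0.53T$. EWM never consults the loss, so the bound is stated for all abstention costs at once, including costs that depend on the label. It also does not involve the size of the expert set.

Faster rates are known for two labels and an abstention cost $a<1/2$. When $a$ is known, Neu and Zhivotovskiy [15] obtain regret $\ln N/(2(1-2a))$, with a lower bound of the same order for $a\ge1/4$. Van der Hoeven [9, Appendix E] combines their abstention rule with AdaHedge, which does not need the cost. By [5, Theorem 6], this gives regret at most
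$$\Big(\frac1{1-2a}+\frac43\Big)\ln N+2.\tag{1}$$
To our knowledge, (1) is the best available bound for an unknown cost. High-probability bounds appear in [10], while [2, 14] bound errors and abstentions separately in other models. These results leave two questions open. Can one learner handle every cost vector that admits bounded regret? How much must it lose by not knowing the costs?

We answer both questions through three contributions.

First, we introduce *Scheduled Evidential Majority* (SEM). For fixed $K$, its regret is $O(\ln N/(1-\sum_y\alpha_y))$ simultaneously for all cost vectors $\alpha$ with $\sum_y\alpha_y<1$. For two labels, the algorithm behind (1) has linear regret on half of this region.

Second, we prove that SEM is essentially the only algorithm needed. The guarantees of any learner that treats the labels symmetrically are matched by SEM, with asymptotically the same leading constant, at all costs at once (Theorem 3.3).

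Third, we compute the price of not knowing the costs. In particular, we improve (1) for every $a$ and $N$, and show that its coefficient of $1/(1-2a)$ is asymptotically optimal. We also find the optimal rates for infinite expert sets.

## 2 Background

Let $Y=\{0,\dots,K-1\}$ with $K\ge2$, and let $\mathcal H=\{h_1,h_2,\dots\}$ contain $N\le\infty$ experts. In round $t$ each expert proposes a label. The learner then chooses a normalized *mass function* on $Y$, that is, a probability distribution on nonempty sets $S\subseteq Y$. Finally, the label $y_t$ is revealed. Both advice and labels are arbitrary. The loss of a set is
$$l_\alpha(y,S)=\mathbb 1_{y\notin S}+\alpha_y(|S|-1),\qquad \alpha\in[0,1]^K\setminus\{0\}.$$
For $K=2$, these are the losses of [3, Theorem 3.4] that equal the 0–1 loss on single labels, apart from the trivial case of free abstention. The learner observes advice and labels, but never $\alpha$ or $T$.

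The *contour function* of the prediction is $\pi_{t,y}=\Pr(y\in S)$. Its *imprecision* is $\sigma_t=\sum_y\pi_{t,y}-1\in[0,K-1]$, and its expected loss is $1-\pi_{t,y_t}+\alpha_{y_t}\sigma_t$. Let $L_{T,i}$ be the number of errors of $h_i$ in the first $T$ rounds. For an integer $n\le N$, the regret of a learner $A$ with respect to the first $n$ experts is
$$R_A(\alpha,n)=\sup\Big\{\sum_{t=1}^T(1-\pi_{t,y_t}+\alpha_{y_t}\sigma_t)-\min_{i\le n}L_{T,i}\Big\}.$$
The supremum ranges over all $T\ge0$ and all sequences, so $R_A\ge0$. Throughout, we write
$$a=\max_y\alpha_y,\qquad s=1-\sum_y\alpha_y.$$
We denote by $\alpha^\downarrow$ the decreasing rearrangement of $\alpha$, by $e_y$ the unit vectors, and by $\mathbf 1$ the all-ones vector.

Two binary examples show the limits of the existing algorithms.

**Example 2.1.** *Let every label be $0$, and let $h_{t+1}$ be the only expert to err in round $t$. Every set of experts that EWM can sample in round $t$ contains $h_1$ and $h_{t+1}$. Hence EWM abstains $N-1$ times and has regret $\alpha_0(N-1)$. For costs near $1$ and large $T=N-1$, this exceeds the bound stated in [3], which therefore cannot hold over its whole stated range. Our proofs do not use that bound.*

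**Example 2.2.** *The rule of [15, 9] abstains when the weighted vote is tied. Otherwise it either abstains or follows the majority. Let every label be $0$, and let two experts err in turn. The vote is tied in odd rounds and the majority is wrong in even rounds. For even $T$, the regret is thus at least $(\alpha_0-\frac12)T$, whatever the learning rates. This is linear for $\alpha=(0.7,0.1)$, although $s>0$.*

## 3 Methods

We first describe SEM and bound its regret. We then show that every learner obeys a lower bound of the same form, and finally derive explicit rates.

A *schedule* is a nonincreasing function $\eta:(0,\infty)\to(0,\infty)$ for which
$$\kappa(z)=e^{\eta(z)}-1,\qquad \Gamma(z)=\int_0^z\kappa(r)\,dr$$
are finite for all $z>0$. By monotonicity,
$$\Gamma(z)\ge z\kappa(z)\ge z\eta(z).\tag{2}$$
Both of our bounds are expressed through the functional
$$\Psi_\eta(a,s,u)=\sup_{z>0}\Big\{\frac u{\eta(z)}+a\Gamma(z)-sz\Big\}.$$

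### 3.1 Scheduled Evidential Majority

In each round, SEM adopts a vector $b_t$ of *working costs* and predicts as if they were the true ones. The total working cost paid so far serves as a clock, which determines the learning rate. The working costs are themselves learned: they rise on labels that occur too often when the prediction is imprecise.

**Algorithm 1** Scheduled Evidential Majority

Input: a schedule $\eta$ and a prior $w_i>0$ on $\mathcal H$. Set $z_0=0$ and $\theta_1=0\in\mathbb R^K$. For $t=1,2,\dots$:

1. Set $\eta_t=\eta(z_{t-1}+1)$ and $\kappa_t=e^{\eta_t}-1$.
2. Normalize the weights $w_ie^{-\eta_tL_{t-1,i}}$, and let $p_{t,y}$ be the total weight of the experts proposing $y$. Set $\mu_{t,y}=1-\ln(1+\kappa_tp_{t,y})/\eta_t$.
3. Let $d_t=\theta_t$ if $\theta_t\ne0$, and $d_t=\mathbf 1$ otherwise. Choose $j_t\in\arg\max_y d_{t,y}$. Set $v_t=\mathbf 1+\kappa_te_{j_t}$ and $b_t=d_t/\langle d_t,v_t\rangle$.
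4. Set $\tau_t=\min\{\mu_{t,y}/b_{t,y}:b_{t,y}>0\}$ and $\pi_{t,y}=1-\mu_{t,y}+\tau_tb_{t,y}$.
5. Predict $S=\{y:\pi_{t,y}\ge U\}$, where $U$ is uniform on $(0,1]$.
6. Receive $y_t$. Set $\xi_t=b_{t,y_t}\sigma_t$ and $z_t=z_{t-1}+\xi_t$.
7. Set $\theta_{t+1}=(\theta_t+\sigma_te_{y_t}-\xi_tv_t)_+$, taking positive parts coordinatewise.

We write SEM$_0$ for the variant that keeps $\theta_t=0$. It is intended for constant cost vectors.

Two ingredients are classical. The quantity $\mu_{t,y}$ is the mix loss of Vovk [17], and comparing it with the loss of an abstaining learner is the idea of [15]. Step 7 is Blackwell's approachability strategy [1], in the form known as regret matching$^+$ [8, 16].

The following lemma shows that the prediction is well defined and costs at most the mix loss under the working costs.

**Lemma 3.1.** *Let $p$ be a probability vector on $Y$, let $\eta>0$, and put $\kappa=e^\eta-1$. Let $b\ge0$ satisfy $\|b\|_1+\kappa\|b\|_\infty=1$. Define $\mu,\tau,\pi$ as in steps 2 and 4, and let $\sigma=\sum_y\pi_y-1$. Then $\pi\in[0,1]^K$, $\max_y\pi_y=1$, and*
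$$1-\pi_y+b_y\sigma\le\mu_y\le1\qquad\text{for all }y.$$

*Proof.* We have $\mu_y\in[0,1]$ and $0\le\tau b_y\le\mu_y$, so $\pi_y\in[0,1]$. Let $k$ attain the minimum defining $\tau$. Then $\pi_k=1$. Using $\ln(1+r)\le r$ twice, we get
$$\sum_{y\ne k}(1-\mu_y)\le\frac{\kappa(1-p_k)}\eta,\qquad 
\mu_k=-\frac1\eta\ln\big(1-e^{-\eta}\kappa(1-p_k)\big)\ge e^{-\eta}\frac{\kappa(1-p_k)}\eta.$$
Since $\mu_k=\tau b_k$, it follows that
$$\sigma=\sum_{y\ne k}\pi_y\le e^\eta\tau b_k+\tau\sum_{y\ne k}b_y=\tau(\|b\|_1+\kappa b_k)\le\tau.$$
Therefore $1-\pi_y+b_y\sigma\le1-\pi_y+b_y\tau=\mu_y$. □

**Theorem 3.1.** *Fix a schedule and a prior, and let $u_n=\max_{i\le n}\ln(1/w_i)$. For all $\alpha$ with $s\ge0$, all $n\le N$ and all $\delta\in(0,1]$,*
$$R_{\mathrm{SEM}}(\alpha,n)\le\Psi_\eta\big((1+\delta)a,\ s,\ u_n+K^2/\delta\big)+2K^2/\delta.$$
*If $\alpha$ is also constant, then $R_{\mathrm{SEM}_0}(\alpha,n)\le\Psi_\eta(a,s,u_n)+1$. For sequences of length $T$, both bounds hold with the supremum in $\Psi_\eta$ restricted to $z\le T+1$.*

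*Proof.* Fix a sequence of length $T$. Step 3 ensures $\|b_t\|_1+\kappa_t\|b_t\|_\infty=\langle b_t,v_t\rangle=1$, so Lemma 3.1 applies in every round. In particular $0\le\xi_t\le1$. Put $Z=z_T+1\le T+1$.

*Errors.* We use the standard argument for decreasing learning rates ([11]; see [5, Lemma 2]). Let $\Phi_t(r)=-r^{-1}\ln\sum_iw_ie^{-rL_{t,i}}$. By the power mean inequality, $\Phi_t$ is nonincreasing in $r$. Moreover, $\Phi_0=0$ and $\mu_{t,y_t}=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. The rates $\eta_t$ are nonincreasing and at least $\eta(Z)$, so telescoping gives
$$\sum_t\mu_{t,y_t}\le\Phi_T(\eta(Z))\le\min_{i\le n}L_{T,i}+\frac{u_n}{\eta(Z)}.\tag{3}$$
By Lemma 3.1,
$$\sum_t(1-\pi_{t,y_t})-\min_{i\le n}L_{T,i}\le\frac{u_n}{\eta(Z)}-z_T.\tag{4}$$

*Imprecision.* Since $\xi_t\le1$, we have $\kappa_t\le\kappa(z)$ on $(z_{t-1},z_t]$. Hence $\sum_t\kappa_t\xi_t\le\Gamma(Z)$.

Let $g_t=\sigma_te_{y_t}-\xi_tv_t$ and $\rho=\|\theta_{T+1}\|_2$. Step 7 gives $\sum_tg_t\le\theta_{T+1}$ coordinatewise. Thus, for every nonnegative vector $\beta$,
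$$\sum_t\beta_{y_t}\sigma_t\le\|\beta\|_1z_T+\|\beta\|_\infty\Gamma(Z)+\|\beta\|_2\,\rho.\tag{5}$$

We now bound $\rho$. The choice of $b_t$ gives $\langle\theta_t,g_t\rangle=0$, so $\rho^2\le\sum_t\|g_t\|_2^2$. Both $b_t$ and $v_t$ are largest at $j_t$, whence
$$\xi_tv_{t,y}\le\sigma_tb_{t,j_t}v_{t,j_t}\le\sigma_t\le K.$$
So $g_t$ is the difference of two nonnegative vectors with entries at most $K$, and
$$\|g_t\|_2^2\le K\big(\sigma_t+\xi_t(K+\kappa_t)\big).$$
Put $W=KZ+\Gamma(Z)$. Taking $\beta=\mathbf 1$ in (5) gives $\sum_t\sigma_t\le W+\sqrt K\rho$. Consequently $\rho^2\le2KW+K^{3/2}\rho$, and so $\rho\le\sqrt{2KW}+K^{3/2}$.

As $s\ge0$, we have $\|\alpha\|_2\le\sqrt a\le1$. By (2) and the AM–GM inequality,
$$\begin{aligned}\|\alpha\|_2\,\rho&\le\sqrt{\frac{2K^2a\Gamma(Z)}{\eta(Z)}}+\sqrt{2Ka\Gamma(Z)}+K^{3/2}\\&\le\delta a\Gamma(Z)+\frac{K^2}{\delta\eta(Z)}+\frac K\delta+K^{3/2}.\end{aligned}$$

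*Total.* Adding (4) and (5) with $\beta=\alpha$ bounds the regret by
$$\frac{u_n+K^2/\delta}{\eta(Z)}+(1+\delta)a\Gamma(Z)-sZ+s+\frac K\delta+K^{3/2}.$$
The last three terms sum to at most $2K^2/\delta$, which proves the first claim.

For SEM$_0$, inequality (4) still holds, and $\sigma_t=\xi_t(K+\kappa_t)$. For constant $\alpha$ this gives $\sum_ta\sigma_t\le(1-s)z_T+a\Gamma(Z)$. Adding (4) proves the second claim. □

**Computational Complexity.** For finite $N$, each round takes $O(N+K)$ arithmetic operations and one evaluation of the schedule. By contrast, EWM maintains a mass function on subsets of $\mathcal H$.

### 3.2 Optimality among All Learners

We now extract a schedule from an arbitrary learner. The adversary works in phases, with labels that come ever closer to uniform. In each phase, some lucky expert gains a lead over a reference expert. The learner can recover this lead only through imprecise predictions, and the amount of imprecision it uses in each phase defines the schedule. The adversary's option of stopping after any phase recalls the lower bounds for one-way trading [6].

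**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and $n_0=(5/\varepsilon)^{25/\varepsilon}$. For every learner $A$ there is a schedule $\eta$ such that, for all $\alpha$ and all $n_0\le n\le N$,*
$$R_A(\alpha^\downarrow,n)\ge\Psi_\eta\big(a,s,(1-\varepsilon)\ln n\big)-1.$$

*Proof.* We consider only decreasing cost vectors, so that $\alpha_0=a$. Put $\delta=\varepsilon/5$ and $J=\lceil\delta^{-2}\rceil$. For $j\in\mathbb Z$, let $f_j=(1+\delta)^j$ and $\kappa_j=e^{1/f_j}-1$. Note that $n\ge n_0$ means $n^\delta\ge\delta^{-5}$.

*The sequence.* Fix a positive integer $m$ and run phases $j=-m,\dots,m$. In phase $j$ the labels are drawn independently. Label $0$ has probability $(1+\kappa_j)/(K+\kappa_j)$, and every other label has probability $1/(K+\kappa_j)$.

Phase $j$ consists of successive *trials*, one for each $i\le\min(m,N)$ with $i\equiv j\pmod J$. During its trial, $h_i$ proposes $1$ and all other experts propose $0$. The trial ends when the number of labels $1$ minus the number of labels $0$ observed in it reaches $\pm k_{ij}$, where
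$$k_{ij}=\lfloor(1-\delta)f_j\ln i\rfloor.$$
The trial *succeeds* if it ends at $+k_{ij}$. If $k_{ij}=0$, it is empty and counts as a success. In particular, $h_1$ always proposes $0$.

All phases have finite expected length, and the sequence depends on neither $A$ nor $\alpha$. By the gambler's ruin formula, a nonempty trial succeeds, conditionally on the past, with probability
$$\frac1{1+e^{k_{ij}/f_j}}\ge\frac12\,i^{\delta-1}.$$

*The experts.* Let $n_0\le n\le\min(m,N)$. Call $L_{t,1}-L_{t,i}$ the *lead* of $h_i$. It changes only in the trials of $h_i$, each time by $\pm k_{ij}$. At the start of phase $j$, an expert with $i\equiv j\pmod J$ therefore has lead at least
$$-\sum_{r\ge1}f_{j-rJ}\ln i=-\frac{f_j\ln i}{(1+\delta)^J-1}\ge-\delta f_j\ln i.$$
If its trial succeeds, its lead becomes at least $(1-2\delta)f_j\ln i-1$.

At least $\lfloor n/(2J)\rfloor\ge n\delta^2/8$ indices $i\in(n/2,n]$ have a trial in phase $j$. The probability that all of them fail is at most
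$$\exp(-n^\delta\delta^2/16)\le e^{-1/\delta}\le\delta.$$
These indices satisfy $\ln i\ge(1-\delta)\ln n$, and the lead of $h_1$ is zero. So, at the end of phase $j$, the expected largest lead among the first $n$ experts is at least
$$(1-\delta)^2(1-2\delta)f_j\ln n-1\ge(1-4\delta)f_j\ln n-1.\tag{6}$$

*The learner.* Consider a round of phase $j$. Conditionally on the past, the learner's expected loss minus that of $h_1$ equals
$$\frac{\kappa_j(1-\pi_{t,0})-\sigma_t+\sigma_t(\|\alpha\|_1+a\kappa_j)}{K+\kappa_j}\ \ge\ (a\kappa_j-s)\frac{\sigma_t}{K+\kappa_j}.\tag{7}$$
Let $x_j$ be the expected sum of $\sigma_t/(K+\kappa_j)$ over phase $j$. Put $Z_j=\sum_{r=-m}^jx_r$ and $Z_{-m-1}=0$. These numbers are finite and do not depend on $\alpha$ or $n$.

Losses are bounded and the phases have finite expected length, so by optional stopping we may sum (7) up to the end of phase $j$. The regret at that time is at most $R_A(\alpha,n)$. Together with (6), this gives
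$$R_A(\alpha,n)+1\ge(1-4\delta)f_j\ln n+\sum_{r=-m}^j(a\kappa_r-s)x_r.\tag{8}$$
For fixed $n$ and large $m$ we have $f_{-m-1}\ln n\le1$, so (8) also holds for $j=-m-1$.

*The schedule.* Define $\eta^m(z)=1/f_j$ for $z\in(Z_{j-1},Z_j]$, and let $\Gamma^m$ be the corresponding integral. The sum in (8) equals $a\Gamma^m(Z_j)-sZ_j$.

The function $a\Gamma^m(z)-sz$ is affine on $[Z_{j-1},Z_j]$, so it is largest at an endpoint. Apply (8) at that endpoint. Since $(1-4\delta)f_{j-1}\ge(1-\varepsilon)f_j$, we obtain, for each $n$ and all large $m$,
$$R_A(\alpha,n)+1\ge\frac{(1-\varepsilon)\ln n}{\eta^m(z)}+a\Gamma^m(z)-sz\qquad(0<z\le Z_m).\tag{9}$$

It remains to let $m\to\infty$. If all the regrets in the statement are infinite, any schedule works. Otherwise, fix one pair $(\alpha,n)$ with $B=R_A(\alpha,n)+1<\infty$. As $s\le1$, inequality (8) gives $Z_m\ge(1-4\delta)f_m\ln n-B\to\infty$. By (9) and (2),
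$$\frac{(1-\varepsilon)\ln n}{B+z}\le\eta^m(z)\le\frac{\Gamma^m(z)}z\le\frac{B+z}{az}.$$
By Helly's selection theorem, a subsequence of the nonincreasing functions $\eta^m$ converges pointwise on $(0,\infty)$. Its limit $\eta$ is positive, finite and nonincreasing. Along this subsequence, Fatou's lemma gives $\Gamma(z)\le\liminf\Gamma^m(z)<\infty$. Hence $\eta$ is a schedule, and (9) passes to the limit for every $\alpha$, $n$ and $z$. □

By (2), $u/\eta(z)+a\Gamma(z)\ge2\sqrt{auz}$, so $\Psi_\eta$ is infinite when $s\le0$ and $u>0$. With enough experts, bounded regret therefore requires $s>0$, even if $\alpha$ is known. Within this range, the two bounds combine into our main result.

**Theorem 3.3.** *For every $K$ and $\varepsilon\in(0,1)$ there is an $n_1$ with the following property. For every learner $A$ there is a schedule for which SEM, with prior $w_i\propto1/(i\ln^2(i+1))$, satisfies*
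$$R_{\mathrm{SEM}}(\alpha,n)\le(1+\varepsilon)\,R_A(\alpha^\downarrow,n)+\frac{13K^2}\varepsilon$$
*simultaneously for all $\alpha$ with $s>0$ and all $n_1\le n\le N$.*

*Proof.* Put $\delta=\varepsilon/6$ and $\Lambda=(1+\delta)^2/(1-\delta)\le1+\varepsilon$. Apply Theorem 3.2 with parameter $\delta$ to obtain a schedule $\eta^0$, with associated functions $\kappa^0$ and $\Gamma^0$. Define $\eta$ by
$$\kappa(z)=\frac{\kappa^0(z/\Lambda)}{1+\delta}.$$
Then $(1+\delta)\Gamma(z)=\Lambda\Gamma^0(z/\Lambda)$. By concavity of the logarithm, also $\eta(z)\ge\eta^0(z/\Lambda)/(1+\delta)$.

The prior satisfies $u_n=\ln n+O(\ln\ln n)$, uniformly in $N$. Choose $n_1$ above the threshold of Theorem 3.2 and so large that $u_n+K^2/\delta\le(1+\delta)\ln n$ for $n\ge n_1$. Substituting $z=\Lambda z'$ in the supremum gives
$$\Psi_\eta\big((1+\delta)a,s,u_n+K^2/\delta\big)\le\Lambda\,\Psi_{\eta^0}\big(a,s,(1-\delta)\ln n\big)\le\Lambda\big(R_A(\alpha^\downarrow,n)+1\big).$$
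The claim follows from Theorem 3.1, because $\Lambda+12K^2/\varepsilon\le13K^2/\varepsilon$. □

The rearrangement has no effect when $\alpha$ is constant or when $A$ treats the labels symmetrically.

### 3.3 Explicit Rates

**Finite Expert Sets.** A square-root schedule gives the following bounds.

**Corollary 3.1.** *Let $2\le N<\infty$ and use the uniform prior.*

1. *For $N\ge3$, one schedule ensures, for all $\alpha$ with $s>0$,*
$$R_{\mathrm{SEM}}(\alpha,N)\le\Big(1+O\big((\ln N)^{-1/2}\big)\Big)\Big(\frac{(1+a\sqrt K)^2}{2\sqrt K\,s}+\frac12\Big)\ln N,$$
*where the implied constant depends only on $K$.*
2. *One schedule ensures, for all constant $\alpha$ with $s>0$,*
$$R_{\mathrm{SEM}_0}(\alpha,N)\le\Big(\frac{(2-s)^2}{2Ks}+\frac12\Big)\ln N+1.$$
*For $K=2$ this is at most $\big(\frac1{1-2a}-\frac14\big)\ln N+1$, which is always smaller than (1).*

*Proof.* Take $\kappa(z)=c\sqrt{u/z}$, so that $\Gamma(z)=2c\sqrt{uz}$. Since $1/\ln(1+\kappa)\le1/\kappa+1/2$,
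$$\Psi_\eta(a,s,u)\le\frac u2+\sup_z\Big\{\Big(\frac1c+2ac\Big)\sqrt{uz}-sz\Big\}=u\Big(\frac{(1+2ac^2)^2}{4c^2s}+\frac12\Big).$$
For the first claim, apply Theorem 3.1 with $\delta=(\ln N)^{-1/2}$, $u=\ln N+K^2/\delta$ and $c^2=\sqrt K/2$. For the second, take $u=\ln N$ and $c^2=K/2$, and use $aK=1-s$. □

Restricting to $z\le T+1$ shows that, for fixed $K$, the first schedule also has regret $O(\sqrt{T\ln N}+\ln N)$ for every $\alpha$ with $s\ge0$.

**The Price of Unknown Costs.** As a benchmark, let
$$V(\alpha,N)=\frac{\ln N}{\ln(1+s/a)},\qquad\text{so that}\qquad\frac as\ln N\le V(\alpha,N)\le\Big(\frac as+\frac12\Big)\ln N.$$
The next proposition identifies $V$ as the optimal regret for known costs. It is an instance of Vovk's mixability theory [17], and we include a short proof.

**Proposition 3.1.** *For fixed $\alpha$ with $s>0$, we have $\inf_AR_A(\alpha,N)=(1-o(1))V(\alpha,N)$ as $N\to\infty$.*

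*Proof.* Let $\eta^*=\ln(1+s/a)$. Lemma 3.1 applies with $b=\alpha$ and the constant rate $\eta^*$. With the uniform prior, (3) then gives regret at most $V$.

For the converse, rename the labels so that $\alpha=\alpha^\downarrow$. By Theorem 3.2, it suffices to show that every schedule satisfies
$$\Psi_\eta(a,s,u)\ge u/\eta^*.\tag{10}$$
Fix $\eta'>\eta^*$ and let $z'=\sup\{z:\eta(z)>\eta'\}$, with $\sup\emptyset=0$. On $(0,z')$, the function $a\kappa-s$ exceeds a positive constant. If $z'=\infty$, then $\Psi_\eta=\infty$. Otherwise, letting $z\downarrow z'$ gives $\Psi_\eta\ge u/\eta'$. Now let $\eta'\downarrow\eta^*$. □

We measure the price of unknown costs where the regret is largest, that is, as $s\downarrow0$:
$$P_N=\inf_A\ \limsup_{s\downarrow0}\ \sup_{\|\alpha\|_1=1-s}\frac{R_A(\alpha,N)}{V(\alpha,N)}.$$
Let $P_N^{\rm const}$ be the same quantity with $\alpha$ restricted to constant vectors.

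**Theorem 3.4.** *For every $K\ge2$,*
$$\lim_{N\to\infty}P_N=\frac{(1+\sqrt K)^2}{2\sqrt K},\qquad\lim_{N\to\infty}P_N^{\rm const}=2.$$

*Proof.* In each case, let $P$ denote the claimed limit.

For the upper bounds, divide the bounds of Corollary 3.1 by $(a/s)\ln N$. In the constant case the ratio tends to $2$ as $s\downarrow0$. In the general case, $a\in[(1-s)/K,1]$, and the convex function $a\mapsto(1+a\sqrt K)^2/(2a\sqrt K)$ equals $P$ at both $a=1/K$ and $a=1$.

For the lower bounds, fix $\varepsilon\in(0,1)$ and $N\ge n_0$. Suppose that $R_A\le\lambda V$ for all small $s$. Take the schedule of Theorem 3.2 and put $u=(1-\varepsilon)\ln N$. The cost vectors $(1-s)\mathbf 1/K$ and $(1-s)e_0$ have $a=(1-s)\bar a$, with $\bar a=1/K$ and $\bar a=1$ respectively. For each of them that is allowed, and all small $s$,
$$\frac u{\eta(z)}+(1-s)\bar a\,\Gamma(z)\le sz+\lambda\Big(\frac{\bar a}s+\frac12\Big)\ln N+1.$$
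Choose $s=\sqrt{\lambda\bar a\ln N/z}$ and use $\eta\le\kappa$. As $z\to\infty$, we obtain
$$\frac1{\sqrt{\bar a}}\cdot\frac u{\kappa(z)}+\sqrt{\bar a}\;\Gamma(z)\le(2+o(1))\sqrt{\lambda z\ln N}.\tag{11}$$
In particular, $\Gamma(z)=O(\sqrt z)$.

In the constant case, use (11) with $\bar a=1/K$. In the general case, average (11) over the two values of $\bar a$. Either way, the coefficients of $u/\kappa$ and $\Gamma$ have product $P/2$. The AM–GM inequality then gives
$$\frac{\kappa(z)}{\Gamma(z)}\ge\frac{(1-\varepsilon)P-o(1)}{2\lambda z}.$$
The left side is the derivative of $\ln\Gamma$ almost everywhere. Integrating and comparing with $\Gamma(z)=O(\sqrt z)$ yields $\lambda\ge(1-\varepsilon)P$. □

**Infinite Expert Sets.** Theorem 3.1 depends on the prior weight of the comparator and not on the size of $\mathcal H$. For infinite sets, the attainable exponents can be determined exactly.

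**Corollary 3.2.** *Let $N=\infty$, fix $K$, and let $p,q>0$. Some learner satisfies $R_A(\alpha,n)=O((\ln n)^p/s^q)$, uniformly over $n\ge2$ and $\alpha$ with $s>0$, if and only if $q\ge1$ and $p\ge1+1/q$.*

*Proof.* For sufficiency, take the prior of Theorem 3.3 and $\kappa(z)=z^{-1/(q+1)}$. Then $\Gamma(z)\le2z^{q/(q+1)}$ and $1/\eta(z)\le z^{1/(q+1)}+1/2$. Apply Theorem 3.1 with $\delta=1$ and $u=u_n+K^2=O(\ln n)$. The regret is at most
$$2K^2+\frac u2+\sup_z\big\{uz^{1/(q+1)}+4z^{q/(q+1)}-sz\big\}=O\big(u^{1+1/q}s^{-1/q}+s^{-q}\big).$$

For necessity, apply Theorem 3.2 with $\varepsilon=1/2$ to constant cost vectors. Inequality (10), with $n$ fixed and $s\downarrow0$, forces $q\ge1$. Next, fix $n\ge n_0$ and take $s=z^{-1/(q+1)}$. This gives $\Gamma(z)=O(z^{q/(q+1)})$. By (2), there is a $c>0$ with $1/\eta(z)\ge cz^{1/(q+1)}$ for large $z$. Finally, take $s=1/2$ and $z=(\frac c2\ln n)^{1+1/q}$. For large $n$, Theorem 3.2 gives $R_A(\alpha,n)+1\ge z/2$, so $p\ge1+1/q$. □

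Thus the optimal dependence $1/s$ on the costs requires a dependence $\ln^2n$ on the expert's index.

## 4 Discussion and Interpretation

SEM gathers evidence in the same way as EWM. As observed in [3], $e^{-\eta L_{t,i}}$ is the contour function obtained by combining one simple mass function per round. Combining this evidence with the prior by Dempster's rule, and restricting to $Y$, gives the vector $p_t$.

The two algorithms differ in how they decide. EWM samples a set of experts, so it abstains whenever a single previously flawless expert dissents from another. SEM instead forms a possibility distribution $\pi_t$ on the labels and samples from its nested level sets. Its imprecision therefore reflects the weight of the dissenting experts.

Theorem 3.3 describes the attainable trade-offs between costs, in the spirit of the regret frontiers between experts studied in [12]. Corollary 3.2 has a precedent in the impossibility of second-order quantile bounds proved in [13]. Neither of those works concerns abstention costs.

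Our results have three limits. First, the lower bounds are sharp only for many experts, and we have not optimized $n_0$. Second, we do not describe the trade-offs of learners that favor some labels over others. Third, we keep the 0–1 loss on single labels. Some knowledge of that part of the loss is necessary. Suppose that errors on the labels $(0,1)$ cost $(1,\frac13)$ and abstentions cost $(0.45,0.15)$, or the same with the labels exchanged. Take fair random labels and the two constant experts. Averaged over the two losses, every prediction costs at least $0.3$ in expectation, while under each loss the better expert pays $1/6$. Every learner thus has linear regret under one of them.

## 5 Conclusion

We studied cautious learners that, like EWM, do not know what imprecision costs. We replaced a linear regret bound by a horizon-independent one that holds simultaneously over the largest possible range of costs. We also showed that a single family of algorithms attains, asymptotically and up to a relabeling, every such guarantee. Three questions remain: 1) the exact trade-offs for few experts; 2) the trade-offs at a fixed horizon, including costs with $\sum_y\alpha_y>1$; 3) the extension to penalties that are not linear in the size of the predicted set.
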